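\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\begin{document}

\title{\textbf{Optimal rates for cyclic projections onto convex sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case rates at which the method of cyclic projections slows down and approaches feasibility, for $L\geq2$ arbitrary nonempty closed convex sets in a Hilbert space. If the method has a fixed point within distance $R$ of the start, then the displacement in the $k$th pass is $O(LR/k)$. If the sets have a common point within distance $R$, then the squared distance from the $k$th iterate to each set is $O(L^{2}R^{2}/k)$. For three or more convex sets, the general bounds previously available decay as $k^{-1/2}$. When no fixed point is assumed, the squared displacement is $O(L/k)$ times the sum of the initial squared distances to the sets, which gives the optimal rate in Bauschke's zero displacement theorem. Together with the trivial bounds for small $k$, these estimates are sharp in both $L$ and $k$. The examples are affine subspaces for the last estimate and linear subspaces for the others, and they also settle the corresponding worst-case questions for cyclically repeated quantum measurements. The proofs combine a version of the quantum union bound for convex sets with a multiscale argument that requires no objective function.
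\end{abstract}

\section{Introduction}

The method of cyclic projections looks for a point in several sets by projecting onto them one after another and then starting over \cite{Kac37,Hal62,Bre65,GPR67}. Let $C_{1},\ldots,C_{L}$ be nonempty closed convex subsets of a Hilbert space $\mathcal{H}$, and let $P_{i}$ be the nearest-point projection onto $C_{i}$. The method is the iteration
\begin{equation}
x_{k+1}=Tx_{k},\qquad T\equiv P_{L}\circ\cdots\circ P_{1}.\label{eq:method}
\end{equation}
We call one application of $T$ a \emph{pass}. If the sets intersect, then the fixed points of $T$ are their common points, and the iterates converge weakly to one of them \cite{Bre65}. If they do not intersect, then $T$ may or may not have a fixed point. The iterates themselves obey no general rate: they can fail to converge in norm \cite{Hun04}, and even for two subspaces they can converge arbitrarily slowly \cite{BDH09}. The quantities for which one can hope to have a rate are the displacement $\|x_{k+1}-x_{k}\|$ and the distances $\dist(x_{k},C_{i})$.

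When the sets are subspaces, $T$ describes a sequence of successful quantum measurements. The first pass is then controlled by Gao's quantum union bound \cite{Gao15}:
\begin{equation}
\|x\|^{2}-\|Tx\|^{2}\leq4\sum_{i=1}^{L}\dist(x,C_{i})^{2}.\label{eq:gao}
\end{equation}
Khabbazi Oskouei, Mancini, and Wilde \cite{KMW19} refined \eqref{eq:gao} with a tunable parameter, and they closed their paper by asking whether their inequality could help in analyzing projection algorithms. That question is our starting point. To say something about an algorithm, one has to allow sets that are not subspaces, and one has to control a late pass rather than the first.

The standard estimate for a late pass uses only that projections are firmly nonexpansive. If $T$ has a fixed point at distance $R$ from $x_{0}$, then the displacements are nonincreasing and their squares sum to at most $LR^{2}$, so that
\begin{equation}
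\|x_{k+1}-x_{k}\|\leq R\sqrt{L/(k+1)}.\label{eq:standard}
\end{equation}
For intersecting sets, this leads to squared distances of order $k^{-1/2}$; see \cite{E23}. Firm nonexpansiveness cannot give a better exponent in \eqref{eq:standard}. Indeed, a planar rotation by $\varphi$ multiplied by $\cos\varphi$ is firmly nonexpansive, and its displacement from a unit starting vector is $\sin\varphi\cos^{k}\varphi$.

The faster rate $1/k$ is known in two cases. For two sets, \eqref{eq:method} is a projected gradient method and so decreases an objective function. For subspaces, one can use the numerical range of $T$ and a functional calculus \cite{DD99,BS16}. Neither approach is available for three or more convex sets. In particular, Baillon, Combettes, and Cominetti \cite{BCC12} proved that the limit cycles of the method then have no variational characterization. We show that the rate is nevertheless $1/k$, and we find the correct dependence on the number of sets.

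\section{Summary of results}

We take $\mathcal{H}$ to be real; a complex space is included by using the real part of its inner product. For $x\in\mathcal{H}$, denote the intermediate points and the steps of the pass that starts at $x$ by
\begin{equation}
x^{0}\equiv x,\qquad x^{i}\equiv P_{i}x^{i-1},\qquad r_{i}(x)\equiv x^{i-1}-x^{i}.\label{eq:steps}
\end{equation}
Our main result is the following.

\begin{theorem}[Rates for cyclic projections]\label{thm:main}
Let $C_{1},\ldots,C_{L}$ be nonempty closed convex subsets of a Hilbert space, let $(x_{k})$ be given by \eqref{eq:method}, and set
\begin{equation}
\mu_{k}\equiv\frac{3L+8}{k+3L+8}.\label{eq:mu}
\end{equation}
For every $k\geq0$,
\begin{equation}
\|x_{k+1}-x_{k}\|^{2}\leq64\,\mu_{k}\sum_{i=1}^{L}\dist(x_{0},C_{i})^{2}.\label{eq:a}
\end{equation}
If $z$ is a fixed point of $T$ and $R\equiv\|x_{0}-z\|$, then
\begin{align}
\|x_{k+1}-x_{k}\|&\leq16\,\mu_{k}R,\label{eq:b}\\
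\sum_{i=1}^{L}\|r_{i}(x_{k})-r_{i}(z)\|^{2}&\leq32\,\mu_{k}R^{2}.\label{eq:c}
\end{align}
If, in addition, $z$ belongs to all of the sets, then
\begin{equation}
\max_{i}\dist(x_{k},C_{i})^{2}\leq\min\{1,32L\mu_{k}\}R^{2}.\label{eq:d}
\end{equation}
\end{theorem}

No regularity of the sets or of their intersection is assumed, and the dimension does not appear. Only the numerical constants can be improved:

\begin{theorem}[Optimality]\label{thm:lower}
There is a universal constant $\kappa>0$ with the following property. For every $L\geq2$, every $k\geq0$, and each of \eqref{eq:a}--\eqref{eq:d}, there is a finite-dimensional instance in which the right-hand side is positive and the left-hand side is at least $\kappa$ times as large. The sets are affine subspaces for \eqref{eq:a}, and they are linear subspaces, with $z=0$, for \eqref{eq:b}--\eqref{eq:d}. The statement for \eqref{eq:d} remains true when the maximum over $i$ is replaced by the average.
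\end{theorem}

The instances depend on $L$ and $k$. The two theorems together show that arbitrary convex sets are no worse than affine ones, up to a universal factor, by any of the four measures.

Inequality \eqref{eq:a} applies even when the iterates escape to infinity. That the displacement then tends to zero was the zero displacement conjecture of Bauschke, Borwein, and Lewis \cite{BBL97}. Bauschke proved it in \cite{Bau03}, and Kohlenbach \cite{Koh19} extracted a rate that is polynomial in the inverse accuracy for each fixed $L$. Writing $S$ for the sum in \eqref{eq:a}, we find that $O(LS/\epsilon^{2})$ passes bring the displacement below $\epsilon$, and that this order is optimal when $\epsilon^{2}/S$ is small.

For subspaces, the upper bounds \eqref{eq:b}--\eqref{eq:d} are known in order of magnitude. The dependence on $k$ is studied in \cite{DD99,BS16,RZ23}. Swartworth, Needell, Ward, Kong, and Jeong \cite{S23} obtained the order $L^{2}/k$ for the average squared distance, which is called forgetting in the literature on continual learning. The lower bound of Evron et al.\ \cite{E22} has order $L/k$. Theorem~\ref{thm:lower} closes this gap in favor of the upper bound. Recent work gives matrix-dependent bounds for the cyclic Kaczmarz method \cite{YD26}, and optimal or nearly optimal last-iterate rates when the sets are sampled independently at random \cite{DD26,SK26}. To our knowledge, no $1/k$ bound was previously known for a cyclic order of three or more general convex sets.

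The idea behind Theorem~\ref{thm:main} is as follows. The vector field $x-Tx$ need not be a gradient. However, its circulation around a triangle is at most of order $L$ times the amount by which $T$ shrinks the squared side lengths. An orbit that keeps its speed while staying in a small region has a large circulation. We cut the orbit into triangles on all dyadic time scales and observe that, on each scale, the shrinkage telescopes. Triangle conditions of this kind go back to the angle-bounded operators of Br\'ezis and Browder \cite{BB75}, studied further by Baillon and Haddad \cite{BH77}. Our estimate is a discrete-time relative of the classical $1/t$ smoothing estimate for gradient flows \cite{Brez73}, and we claim no novelty for continuous time. The dyadic subdivision is the one familiar from the sewing lemma \cite{FP06}.

Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:app} gives applications to repeated quantum measurements and to the incremental gradient method. Section~\ref{sec:concl} lists some remaining questions.

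\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We obtain Theorem~\ref{thm:main} from a statement about compositions of gradient steps. It bounds the speed at time $k$ by the distance that the orbit covers during a much shorter initial period.

\begin{theorem}\label{thm:general}
Let $\beta\in(0,2)$, and let $g_{1},\ldots,g_{L}:\mathcal{H}\to\mathbb{R}$ be convex differentiable functions with $\beta$-Lipschitz gradients. Let $T\equiv(I-\nabla g_{L})\circ\cdots\circ(I-\nabla g_{1})$ and $x_{k}\equiv T^{k}x_{0}$, and set
\begin{equation}
\Lambda\equiv\frac{2+\beta L}{2-\beta},\qquad\tau\equiv3\Lambda+2,\qquad\mu_{k}\equiv\frac{\tau}{k+\tau}.
\end{equation}
Then for every $k\geq0$,
\begin{equation}
\|x_{k+1}-x_{k}\|\leq8\mu_{k}\max_{1\leq j\leq1/\mu_{k}}\|x_{j}-x_{0}\|.\label{eq:general}
\end{equation}
\end{theorem}

Projections are the case $g_{i}=\frac{1}{2}\dist(\cdot,C_{i})^{2}$ and $\beta=1$, for which $\tau=3L+8$, in agreement with \eqref{eq:mu}. The theorem also covers relaxed projections with parameters at most $\beta$. It covers proximal maps of proper lower semicontinuous convex functions as well, since these are gradient steps for Moreau envelopes \cite{Mor65}.

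To use \eqref{eq:general} without a fixed point, we need to know how far the orbit can travel. This is what the union bound provides, once it is extended to convex sets.

\begin{lemma}[Union bound for convex sets]\label{lem:union}
Let $C_{1},\ldots,C_{L}$ be nonempty closed convex sets, not necessarily intersecting. For $x\in\mathcal{H}$, put $\epsilon_{i}\equiv\dist(x,C_{i})$ and $s_{i}\equiv\|r_{i}(x)\|$. Then
\begin{equation}
\|Tx-x\|^{2}+\sum_{i=1}^{L}(s_{i}-\epsilon_{i})^{2}\leq\sum_{i=1}^{L}\epsilon_{i}^{2}.\label{eq:union}
\end{equation}
Consequently, for $L\geq2$ and $c>0$,
\begin{equation}
\sum_{i=1}^{L}s_{i}^{2}\leq(2+c^{-1})\epsilon_{1}^{2}+(2+c+c^{-1})\sum_{i=2}^{L-1}\epsilon_{i}^{2}+(1+c)\epsilon_{L}^{2}.\label{eq:union-c}
\end{equation}
\end{lemma}

\begin{proof}
Since $x^{i}$ is the projection of $x^{i-1}$ onto $C_{i}$ and $P_{i}x\in C_{i}$, we have $\langle r_{i}(x),x^{i}-P_{i}x\rangle\geq0$. Hence $\langle r_{i}(x),x^{i}-x\rangle\geq-s_{i}\epsilon_{i}$, and
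\begin{equation}
\|x^{i}-x\|^{2}=\|x^{i-1}-x\|^{2}-s_{i}^{2}-2\langle r_{i}(x),x^{i}-x\rangle\leq\|x^{i-1}-x\|^{2}+\epsilon_{i}^{2}-(s_{i}-\epsilon_{i})^{2}.
\end{equation}
Summing over $i$ gives \eqref{eq:union}. Because $Tx\in C_{L}$, it follows that $\sum_{i}(s_{i}-\epsilon_{i})^{2}\leq\sum_{i<L}\epsilon_{i}^{2}$. To get \eqref{eq:union-c}, combine this with $s_{1}=\epsilon_{1}$ and with $s_{i}^{2}\leq(1+c)\epsilon_{i}^{2}+(1+c^{-1})(s_{i}-\epsilon_{i})^{2}$ for $i\geq2$.
\end{proof}

For subspaces, $\sum_{i}s_{i}^{2}=\|x\|^{2}-\|Tx\|^{2}$, and \eqref{eq:union-c} is the inequality of \cite{KMW19}. The bound on $\|Tx-x\|$ corresponds to gentleness of sequential measurements \cite{Gao15,OV21}. The one-step computation above is standard in online learning; see, e.g., \cite{C06}.

\medskip

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:general}]
Let $S\equiv\sum_{i}\dist(x_{0},C_{i})^{2}$. Applying \eqref{eq:union} to the list of sets repeated $j$ times gives $\|x_{j}-x_{0}\|^{2}\leq jS$. Thus \eqref{eq:general} implies \eqref{eq:a}.

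If $Tz=z$, then $\|x_{j}-z\|\leq R$ for all $j$. The maximum in \eqref{eq:general} is then at most $2R$, which proves \eqref{eq:b}. Firm nonexpansiveness of the projections, recorded in \eqref{eq:diss} below, gives
\begin{equation}
\sum_{i=1}^{L}\|r_{i}(x_{k})-r_{i}(z)\|^{2}\leq\|x_{k}-z\|^{2}-\|x_{k+1}-z\|^{2}\leq2R\|x_{k+1}-x_{k}\|,\label{eq:loss-speed}
\end{equation}
and \eqref{eq:c} follows. Finally, suppose that $z$ lies in every set, so that $r_{i}(z)=0$. The point $x_{k}-\sum_{j\leq i}r_{j}(x_{k})$ belongs to $C_{i}$, and so $\dist(x_{k},C_{i})^{2}\leq L\sum_{j}\|r_{j}(x_{k})\|^{2}$. Also $\dist(x_{k},C_{i})\leq\|x_{k}-z\|\leq R$. This proves \eqref{eq:d}.
\end{proof}

It remains to prove Theorem~\ref{thm:general}, which we do in three lemmas. We keep the notation \eqref{eq:steps}, with $I-\nabla g_{i}$ in place of $P_{i}$, so that $r_{i}(x)=\nabla g_{i}(x^{i-1})$. We also write
\begin{align}
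A(x)&\equiv x-Tx=\sum_{i=1}^{L}r_{i}(x),\\
\Delta(x,y)&\equiv\|x-y\|^{2}-\|Tx-Ty\|^{2},\\
m_{i}(x,y)&\equiv\langle r_{i}(x)-r_{i}(y),x^{i-1}-y^{i-1}\rangle,\\
w(x,y)&\equiv\tfrac{1}{2}\langle A(x)+A(y),x-y\rangle.
\end{align}
The quantity $w(x,y)$ is the trapezoidal approximation to the integral of $A$ along the segment from $y$ to $x$.

\begin{lemma}\label{lem:diss}
For all $x,y\in\mathcal{H}$,
\begin{equation}
\sum_{i=1}^{L}m_{i}(x,y)\leq\frac{\Delta(x,y)}{2-\beta},\qquad\sum_{i=1}^{L}\|r_{i}(x)-r_{i}(y)\|^{2}\leq\frac{\beta\,\Delta(x,y)}{2-\beta}.\label{eq:diss}
\end{equation}
In particular,
\begin{equation}
\|A(x)-A(y)\|^{2}\leq\Lambda\,\Delta(x,y),\label{eq:avg}
\end{equation}
and $T$ is nonexpansive.
\end{lemma}

\begin{proof}
Expanding $\|x^{i}-y^{i}\|^{2}$ at each step gives
\begin{equation}
\Delta(x,y)=\sum_{i=1}^{L}\left(2m_{i}(x,y)-\|r_{i}(x)-r_{i}(y)\|^{2}\right).
\end{equation}
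A $\beta$-Lipschitz gradient of a convex function is cocoercive \cite{BH77}, meaning here that $\|r_{i}(x)-r_{i}(y)\|^{2}\leq\beta m_{i}(x,y)$. Both inequalities in \eqref{eq:diss} follow. The second one and Cauchy--Schwarz give \eqref{eq:avg}.
\end{proof}

The next lemma is where we use that the individual steps are gradients.

\begin{lemma}\label{lem:triangle}
For all $x,y,z\in\mathcal{H}$,
\begin{equation}
|w(x,y)+w(y,z)-w(x,z)|\leq\frac{\Lambda}{4}\left[\Delta(x,y)+\Delta(y,z)+\Delta(x,z)\right].\label{eq:triangle}
\end{equation}
\end{lemma}

\begin{proof}
For a map $G:\mathcal{H}\to\mathcal{H}$, define its circulation around the triangle as
\begin{align}
\Gamma_{G}(x,y,z)&\equiv\tfrac{1}{2}\langle Gx+Gy,x-y\rangle+\tfrac{1}{2}\langle Gy+Gz,y-z\rangle+\tfrac{1}{2}\langle Gz+Gx,z-x\rangle\label{eq:circ1}\\
&=\tfrac{1}{2}\langle Gx-Gy,z-y\rangle-\tfrac{1}{2}\langle Gz-Gy,x-y\rangle.\label{eq:circ2}
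\end{align}
The left-hand side of \eqref{eq:triangle} is $|\Gamma_{A}(x,y,z)|$.

For a convex differentiable function $g$, the difference $g(u)-g(u')$ lies between $\langle\nabla g(u'),u-u'\rangle$ and $\langle\nabla g(u),u-u'\rangle$. Therefore
\begin{equation}
\left|\tfrac{1}{2}\langle\nabla g(u)+\nabla g(u'),u-u'\rangle-g(u)+g(u')\right|\leq\tfrac{1}{2}\langle\nabla g(u)-\nabla g(u'),u-u'\rangle.
\end{equation}
When we add this over the three sides of a triangle, the function values cancel. Thus \eqref{eq:circ1} gives
\begin{equation}
|\Gamma_{\nabla g_{i}}(x^{i-1},y^{i-1},z^{i-1})|\leq\tfrac{1}{2}\left[m_{i}(x,y)+m_{i}(y,z)+m_{i}(x,z)\right].\label{eq:one-step}
\end{equation}

Now put $a_{i}\equiv r_{i}(x)-r_{i}(y)$ and $b_{i}\equiv r_{i}(z)-r_{i}(y)$. For each $i$,
\begin{equation}
x-y=x^{i-1}-y^{i-1}+\sum_{j<i}a_{j},\qquad z-y=z^{i-1}-y^{i-1}+\sum_{j<i}b_{j}.
\end{equation}
Using \eqref{eq:circ2} both for $A$ and for each $\nabla g_{i}$, we find that
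\begin{align}
\Gamma_{A}(x,y,z)&=\frac{1}{2}\sum_{i=1}^{L}\left(\langle a_{i},z-y\rangle-\langle b_{i},x-y\rangle\right)\\
&=\sum_{i=1}^{L}\Gamma_{\nabla g_{i}}(x^{i-1},y^{i-1},z^{i-1})+\frac{1}{2}\sum_{j<i}\left(\langle a_{i},b_{j}\rangle-\langle b_{i},a_{j}\rangle\right).
\end{align}
The last term has absolute value at most
\begin{equation}
\frac{1}{2}\sum_{i\neq j}\|a_{i}\|\,\|b_{j}\|\leq\frac{L}{4}\sum_{i=1}^{L}\left(\|a_{i}\|^{2}+\|b_{i}\|^{2}\right).
\end{equation}
By \eqref{eq:one-step} and \eqref{eq:diss}, we conclude that
\begin{equation}
|\Gamma_{A}(x,y,z)|\leq\frac{\Delta(x,y)+\Delta(y,z)+\Delta(x,z)}{2(2-\beta)}+\frac{\beta L\left[\Delta(x,y)+\Delta(y,z)\right]}{4(2-\beta)},
\end{equation}
which implies \eqref{eq:triangle}.
\end{proof}

We next apply the triangle estimate along the orbit. Define
\begin{equation}
v_{j}\equiv\|x_{j+1}-x_{j}\|=\|A(x_{j})\|,\qquad D_{\ell}\equiv\max_{1\leq h\leq\ell}\|x_{h}-x_{0}\|.
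\end{equation}
Since $T$ is nonexpansive, $v_{j}$ is nonincreasing, and
\begin{equation}
\|x_{j+h}-x_{j}\|\leq\min\{hv_{n},D_{\ell}\}\qquad\text{whenever }j\geq n\text{ and }1\leq h\leq\ell.\label{eq:chord}
\end{equation}

\begin{lemma}\label{lem:dyadic}
Let $\ell$ be a power of two, and let $n\geq0$ and $N\geq1$ be integers. Then
\begin{equation}
v_{n+N+\ell-1}^{2}\leq v_{n}D_{\ell}\left(\frac{1}{\ell}+\frac{3\Lambda}{2N}\right).\label{eq:dyadic}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $v_{n}>0$. For a single pass, $x_{j}-x_{j+1}=A(x_{j})$, and so \eqref{eq:avg} gives
\begin{equation}
w(x_{j},x_{j+1})=\tfrac{3}{4}v_{j}^{2}+\tfrac{1}{4}v_{j+1}^{2}-\tfrac{1}{4}\|A(x_{j})-A(x_{j+1})\|^{2}\geq v_{j+1}^{2}-\frac{\Lambda}{4}\Delta(x_{j},x_{j+1}).\label{eq:leaf}
\end{equation}

Fix an integer $s\geq n$, and bisect the time interval $[s,s+\ell]$ repeatedly until all pieces have length one. Apply Lemma~\ref{lem:triangle} to the endpoints and the midpoint of each interval that is bisected, and apply \eqref{eq:leaf} to each interval of length one. An interval produces an error term at most twice: once when its parent is bisected, and once when it is bisected itself or used in \eqref{eq:leaf}. Hence
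\begin{equation}
\sum_{j=s}^{s+\ell-1}v_{j+1}^{2}\leq w(x_{s},x_{s+\ell})+\frac{\Lambda}{2}\sum_{h}\sum_{p=0}^{\ell/h-1}\Delta(x_{s+ph},x_{s+ph+h}),\label{eq:tree}
\end{equation}
where $h$ runs over $1,2,4,\ldots,\ell$. By \eqref{eq:chord}, the first term on the right is at most $v_{n}D_{\ell}$.

We now sum \eqref{eq:tree} over $s=n,\ldots,n+N-1$. Since
\begin{equation}
\Delta(x_{j},x_{j+h})=\|x_{j}-x_{j+h}\|^{2}-\|x_{j+1}-x_{j+1+h}\|^{2},
\end{equation}
the sum over $s$ telescopes for each fixed $h$ and $p$. By \eqref{eq:chord}, it is at most $\min\{h^{2}v_{n}^{2},D_{\ell}^{2}\}$. On the left-hand side there are $N\ell$ terms, each at least $v_{n+N+\ell-1}^{2}$. Therefore
\begin{equation}
N\ell\,v_{n+N+\ell-1}^{2}\leq Nv_{n}D_{\ell}+\frac{\Lambda\ell}{2}\sum_{h}\min\left\{hv_{n}^{2},\frac{D_{\ell}^{2}}{h}\right\}.\label{eq:summed}
\end{equation}

The remaining sum is geometric on both sides of its largest term. Note that $D_{\ell}\geq v_{0}\geq v_{n}$. Let $h_{0}$ be the largest power of two not exceeding $D_{\ell}/v_{n}$, and put $t\equiv h_{0}v_{n}/D_{\ell}\in(1/2,1]$. Splitting the sum after $h_{0}$ bounds it by
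\begin{equation}
2h_{0}v_{n}^{2}+\frac{D_{\ell}^{2}}{h_{0}}=v_{n}D_{\ell}\left(2t+t^{-1}\right)\leq3v_{n}D_{\ell}.
\end{equation}
Substituting this in \eqref{eq:summed} and dividing by $N\ell$ gives \eqref{eq:dyadic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We claim that for every power of two $\ell$ there is an integer $t_{\ell}\geq0$ such that
\begin{equation}
t_{\ell}\leq\tau(\ell-1),\qquad v_{t_{\ell}}\leq\frac{4D_{\ell}}{\ell}.\label{eq:claim}
\end{equation}
For $\ell=1$, take $t_{1}=0$. For $\ell\geq2$, assume the claim for $\ell/2$, and set
\begin{equation}
n=t_{\ell/2},\qquad N=\lceil3\Lambda\ell/2\rceil,\qquad t_{\ell}=n+N+\ell-1.
\end{equation}
Then $t_{\ell}\leq\tau(\ell/2-1)+\tau\ell/2=\tau(\ell-1)$. Moreover $v_{n}\leq8D_{\ell}/\ell$, and Lemma~\ref{lem:dyadic} yields
\begin{equation}
v_{t_{\ell}}^{2}\leq\frac{8D_{\ell}}{\ell}\cdot D_{\ell}\cdot\frac{2}{\ell}=\frac{16D_{\ell}^{2}}{\ell^{2}}.
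\end{equation}
This establishes \eqref{eq:claim}.

Given $k$, let $\ell$ be the largest power of two not exceeding $1/\mu_{k}=1+k/\tau$. Then $k\geq t_{\ell}$ and $1/\ell<2\mu_{k}$, so that $v_{k}\leq v_{t_{\ell}}\leq8\mu_{k}D_{\ell}$.
\end{proof}

\begin{remark}
The last two proofs use only \eqref{eq:avg} and \eqref{eq:triangle}. Both inequalities pass to convex combinations of maps, because $A$ and $w$ are affine in $T$, while $\Delta$ is concave in $T$. Hence Theorem~\ref{thm:general} also holds for string-averaging methods with fixed strings and weights \cite{CEH01}, with $L$ the length of the longest string.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Fix $k\geq0$. For $2\leq L\leq5$, two lines through the origin suffice. Let $C_{2}=\cdots=C_{L}$, let $C_{1}$ make an angle $\delta$ with this line, where $\sin^{2}\delta=1/(k+2)$, and let $x_{0}$ be a unit vector in $C_{2}$. Then $x_{k}=(\cos\delta)^{2k}x_{0}$ has norm at least $e^{-1}$. Consequently,
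\begin{equation}
\|x_{k+1}-x_{k}\|\geq\frac{e^{-1}}{k+2},\qquad\|r_{1}(x_{k})\|^{2}=\dist(x_{k},C_{1})^{2}\geq\frac{e^{-2}}{k+2},
\end{equation}
while $\sum_{i}\dist(x_{0},C_{i})^{2}=1/(k+2)$. All four claims follow in this case.

Suppose from now on that $L\geq6$, and put
\begin{equation}
q\equiv k+L,\qquad\mu\equiv L/q,
\end{equation}
so that $\mu\leq\mu_{k}\leq7\mu$. We work in complex spaces. Let $E\equiv\mathbb{C}^{L}$, and define
\begin{equation}
W\equiv\sum_{j=0}^{L-1}e^{2\pi\mathrm{i}j/q}|j\rangle\langle j|,\qquad|\phi\rangle\equiv\frac{1}{\sqrt{L}}\sum_{j=0}^{L-1}|j\rangle,\qquad B_{\epsilon}\equiv I-\epsilon|\phi\rangle\langle\phi|.
\end{equation}
The unitary $W$ transports a wave packet, and $B_{\epsilon}$ is a weak absorber located at $\phi$. The packet will reach the absorber only around pass $k$, and so the effect of the absorber is concentrated there. The same picture underlies constructions of quantum clocks \cite{W22}.

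We first implement $W$ with projections. The mechanism is the geometric phase acquired around a closed loop of subspaces, which also appears in the numerical range calculation of \cite{S23}.

\begin{lemma}\label{lem:rotation}
Let $K\geq L/2$ be an integer. There is a finite-dimensional space containing $E$, and a list of $K$ subspaces ending with $E$, such that projecting onto them in order sends every $u\in E$ to $\gamma Wu$. Here $\gamma\in(0,1]$ satisfies $\gamma^{k+1}\geq\gamma_{0}\equiv e^{-12\sqrt{3}\pi}$.
\end{lemma}

\begin{proof}
Put $\theta\equiv\pi/K\leq\pi/3$ and $\zeta\equiv e^{2\mathrm{i}\theta}$, and consider the polygon whose vertices are the powers of $\zeta$. The ray of argument $\alpha\in[0,2\theta]$ leaves it at radius
\begin{equation}
\frac{\cos\theta}{\cos(\theta-\alpha)}\geq\frac{1}{1+\alpha\tan\theta}\geq e^{-\alpha\tan\theta}.
\end{equation}
Thus the polygon contains the points
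\begin{equation}
z_{j}\equiv e^{-2\mu\theta\tan\theta}e^{2\mathrm{i}\theta j/q},\qquad0\leq j<L.
\end{equation}
Write $z_{j}=\sum_{l=0}^{K-1}p_{jl}\zeta^{l}$ with probability vectors $(p_{jl})_{l}$. Define an isometry $V:E\to E\otimes\mathbb{C}^{K}$ and a unitary $Y$ by
\begin{equation}
V|j\rangle\equiv|j\rangle\otimes\sum_{l}\sqrt{p_{jl}}\,|l\rangle,\qquad Y\equiv I\otimes\sum_{l}\zeta^{-l}|l\rangle\langle l|.
\end{equation}
Then $Y^{K}=I$ and $V^{\dag}Y^{\dag}V=Z\equiv\sum_{j}z_{j}|j\rangle\langle j|$.

Identify $E$ with $VE$, and take the subspaces $Y^{s}VE$ for $s=1,\ldots,K$. The projection of $Y^{s-1}Vu$ onto $Y^{s}VE$ is $Y^{s}VZu$. The whole list therefore acts as $Z^{K}=\gamma W$, with $\gamma=e^{-2\pi\mu\tan\theta}$. Finally, $(k+1)\mu\leq L$, and $\tan\theta\leq3\sqrt{3}/K\leq6\sqrt{3}/L$ by convexity of the tangent on $[0,\pi/3]$.
\end{proof}

Next we show that a packet that starts at the absorber escapes from it.

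\begin{lemma}\label{lem:escape}
If $0<\epsilon\leq\mu/4$ and $U\in\{W,W^{\dag}\}$, then $\|(B_{\epsilon}U)^{k}\phi\|\geq1/2$.
\end{lemma}

\begin{proof}
Let $y_{s}\equiv(B_{\epsilon}U)^{s}\phi$ and $a_{s}\equiv\langle\phi,Uy_{s-1}\rangle$. Then
\begin{equation}
\|y_{s-1}\|^{2}-\|y_{s}\|^{2}=\epsilon(2-\epsilon)|a_{s}|^{2}\geq\epsilon|a_{s}|^{2},
\end{equation}
and so $\epsilon\sum_{s}|a_{s}|^{2}\leq1$. Also, $y_{k}-U^{k}\phi=-\epsilon\sum_{s=1}^{k}a_{s}U^{k-s}\phi$. Since $k,L\leq q$, Parseval's identity on $\mathbb{Z}_{q}$ gives
\begin{equation}
\|y_{k}-U^{k}\phi\|^{2}=\frac{\epsilon^{2}}{L}\sum_{j=0}^{L-1}\left|\sum_{s=1}^{k}a_{s}e^{\pm2\pi\mathrm{i}j(k-s)/q}\right|^{2}\leq\frac{\epsilon^{2}q}{L}\sum_{s=1}^{k}|a_{s}|^{2}\leq\frac{\epsilon}{\mu}\leq\frac{1}{4}.
\end{equation}
The lemma follows because $U^{k}\phi$ is a unit vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $L\geq6$]
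Let $J$ be an integer with $1\leq J\leq L/4$, and let $\delta\in(0,\pi/2)$. Apply Lemma~\ref{lem:rotation} with $K=L-2J$, and adjoin a unit vector $\chi$ orthogonal to the resulting space. Define
\begin{equation}
G_{j}\equiv(E\cap\phi^{\perp})\oplus\operatorname{span}\{\cos(j\delta)\phi+\sin(j\delta)\chi\},
\end{equation}
so that $G_{0}=E$. Our $L$ sets are $G_{1},\ldots,G_{J},G_{J-1},\ldots,G_{0}$, followed by the $K$ subspaces from the lemma. One pass maps $E$ to itself and acts there as
\begin{equation}
T_{E}=\gamma WB_{\epsilon},\qquad\epsilon=1-(\cos\delta)^{2J}\leq J\delta^{2}.
\end{equation}
We always choose $\delta$ so that $\epsilon\leq\mu/4$. Let $z=0$, and let $x_{0}$ be the unit vector in the direction of $(T_{E}^{\dag})^{k}\phi$. By Lemma~\ref{lem:escape},
\begin{equation}
|\langle\phi,x_{k}\rangle|=\|(T_{E}^{\dag})^{k}\phi\|=\gamma^{k}\|(B_{\epsilon}W^{\dag})^{k}\phi\|\geq\gamma_{0}/2.\label{eq:arrival}
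\end{equation}

For \eqref{eq:b} and \eqref{eq:c}, take $J=1$ and $\epsilon=\mu/4$. The Pythagorean theorem and \eqref{eq:arrival} give
\begin{equation}
\sum_{i=1}^{L}\|r_{i}(x_{k})\|^{2}=\|x_{k}\|^{2}-\|x_{k+1}\|^{2}\geq\epsilon|\langle\phi,x_{k}\rangle|^{2}\geq\frac{\gamma_{0}^{2}\mu}{16}.
\end{equation}
By \eqref{eq:loss-speed}, we also have $\|x_{k+1}-x_{k}\|\geq\gamma_{0}^{2}\mu/32$.

For \eqref{eq:d}, take $J=\lfloor L/4\rfloor\geq L/7$ and $\delta^{2}=\min\{\mu/(4J),1/J^{2}\}$. For $j\leq J$ we have $j\delta\leq1$, and hence
\begin{equation}
\dist(x_{k},G_{j})=|\langle\phi,x_{k}\rangle|\sin(j\delta)\geq\gamma_{0}j\delta/4.
\end{equation}
It follows that
\begin{equation}
\frac{1}{L}\sum_{i=1}^{L}\dist(x_{k},C_{i})^{2}\geq\frac{\gamma_{0}^{2}\delta^{2}J^{3}}{48L}=\frac{\gamma_{0}^{2}}{48L}\min\left\{\frac{\mu J^{2}}{4},J\right\}.
\end{equation}
This is at least a universal constant times $\min\{L\mu,1\}$.

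For \eqref{eq:a}, take $J=1$ and $\epsilon=\sin^{2}\delta=\mu/4$ again, but translate $G_{1}$ by the unit normal vector $\sin(\delta)\phi-\cos(\delta)\chi$, and start from $x_{0}=0$. Every other set contains $x_{0}$, so that $\sum_{i}\dist(x_{0},C_{i})^{2}=1$. On $E$, a pass is now the affine map $u\mapsto T_{E}u+\gamma\sin(\delta)W\phi$. Therefore
\begin{equation}
x_{k+1}-x_{k}=T_{E}^{k}x_{1}=\gamma^{k+1}\sin(\delta)\,W(B_{\epsilon}W)^{k}\phi,
\end{equation}
and Lemma~\ref{lem:escape} gives $\|x_{k+1}-x_{k}\|^{2}\geq\gamma_{0}^{2}\mu/16$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Cyclically repeated quantum measurements}

Let $P_{1},\ldots,P_{L}$ be orthogonal projectors on a separable Hilbert space, and let $\rho$ be a density operator. Perform the measurements $\{P_{i},I-P_{i}\}$ in cyclic order, stopping at the first outcome of the form $I-P_{i}$. The unnormalized state after $k$ successful passes is $\rho_{k}\equiv T^{k}\rho(T^{\dag})^{k}$, and the probability of stopping during the next pass is $p_{k}\equiv\Tr\{\rho_{k}\}-\Tr\{\rho_{k+1}\}$. The quantum union bound concerns $p_{0}$. For commuting projectors, $p_{k}=0$ for all $k\geq1$, and $\rho_{k}$ then has zero energy for the Hamiltonian $H\equiv\sum_{i}(I-P_{i})$. The next statement gives the exact order of the possible departure from this behavior.

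\begin{corollary}
For $L\geq2$ and $k\geq0$, the suprema over all projectors and states satisfy
\begin{equation}
\sup p_{k}=\Theta\!\left(\frac{L}{k+L}\right),\qquad\sup\Tr\{H\rho_{k}\}=\Theta\!\left(\frac{L^{3}}{k+L^{2}}\right),
\end{equation}
with universal implied constants.
\end{corollary}

\begin{proof}
For a pure state $x_{0}$, we have $p_{k}=\sum_{i}\|r_{i}(x_{k})\|^{2}$ and $\Tr\{H\rho_{k}\}=\sum_{i}\dist(x_{k},C_{i})^{2}$, where $C_{i}$ is the range of $P_{i}$. The upper bounds follow from \eqref{eq:c} and \eqref{eq:d} with $z=0$, and they extend to mixed states by linearity. The lower bounds follow from Theorem~\ref{thm:lower}, whose examples use complex subspaces (after complexifying the two lines when $L\leq5$).
\end{proof}

The new content here is in the lower bounds, since the upper bounds for subspaces also follow from \cite{S23}. In particular, order $L^{2}$ passes are needed in the worst case before the surviving state has unnormalized energy below a small fixed fraction of $L$.

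\subsection{The last iterate of the incremental gradient method}

Theorem~\ref{thm:general} turns bounds that telescope over passes into bounds for the last pass. We illustrate this for a sum of functions that need not have a common minimizer.

\begin{corollary}
Let $L\geq2$, and let $f_{1},\ldots,f_{L}$ be convex functions on $\mathcal{H}$ with $M$-Lipschitz gradients. Suppose that $f\equiv\frac{1}{L}\sum_{i}f_{i}$ has a minimizer $z$, and put $\sigma^{2}\equiv\frac{1}{L}\sum_{i}\|\nabla f_{i}(z)\|^{2}$. Let $x_{k}$ be the iterate after $k$ cyclic passes of the steps $I-\eta\nabla f_{i}$, where $0<\eta\leq1/(ML)$. Then
\begin{equation}
f(x_{k})-f(z)\leq\frac{768\,\|x_{0}-z\|^{2}}{\eta L(k+8)}+1544\,M\eta^{2}L^{2}\sigma^{2}.
\end{equation}
\end{corollary}

\begin{proof}
Put $g_{i}\equiv\eta f_{i}$, $\beta\equiv\eta M\leq1/2$, and $b\equiv\eta L\sigma$. Define $z_{i}\equiv z-\sum_{j\leq i}\nabla g_{j}(z)$, so that $z_{0}=z_{L}=z$ and $\|z_{i}-z\|\leq b$. Let
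\begin{equation}
h_{i}(u)\equiv g_{i}(u)-g_{i}(z)-\langle\nabla g_{i}(z),u-z\rangle\geq0.
\end{equation}
For the pass starting at $x$, write $a_{i}\equiv\nabla h_{i}(x^{i-1})$ and $F\equiv\sum_{i}h_{i}(x^{i-1})$. Smoothness and convexity give
\begin{equation}
\|a_{i}\|^{2}\leq2\beta h_{i}(x^{i-1}),\qquad\langle a_{i},x^{i-1}-z\rangle\geq h_{i}(x^{i-1})+\frac{\|a_{i}\|^{2}}{2\beta}.
\end{equation}
Expand the square of $x^{i}-z_{i}=x^{i-1}-z_{i-1}-a_{i}$, use $2b\|a_{i}\|\leq\|a_{i}\|^{2}/(2\beta)+2\beta b^{2}$ and $\beta\leq1/2$, and sum over $i$. The result is
\begin{equation}
2F\leq\|x-z\|^{2}-\|Tx-z\|^{2}+2\beta Lb^{2}.\label{eq:ig1}
\end{equation}
Furthermore, $h_{i}(x)\leq2h_{i}(x^{i-1})+\beta\|x-x^{i-1}\|^{2}$ and $\|x-x^{i-1}\|^{2}\leq2b^{2}+4\beta LF$. Since $\beta L\leq1$, we obtain
\begin{equation}
\eta L\left[f(x)-f(z)\right]=\sum_{i}h_{i}(x)\leq6F+2\beta Lb^{2}\leq3\left(\|x-z\|^{2}-\|Tx-z\|^{2}\right)+8\beta Lb^{2}.\label{eq:ig2}
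\end{equation}

By \eqref{eq:ig1}, all of $x_{0},\ldots,x_{k+1}$ lie within distance $\bar{R}$ of $z$, where $\bar{R}^{2}\equiv\|x_{0}-z\|^{2}+2(k+1)\beta Lb^{2}$. Theorem~\ref{thm:general} applies with $\tau\leq8$ and gives
\begin{equation}
\|x_{k}-z\|^{2}-\|x_{k+1}-z\|^{2}\leq2\bar{R}\|x_{k+1}-x_{k}\|\leq\frac{256\bar{R}^{2}}{k+8}.
\end{equation}
Substituting this in \eqref{eq:ig2} with $x=x_{k}$ completes the proof.
\end{proof}

This has the same form as the known bound for the averaged iterate \cite{MKR20}. The constant-step last-iterate bounds of \cite{LZ24,CD24} carry an additional factor that grows slowly with $k$.

\section{Conclusion}\label{sec:concl}

We have found the worst-case displacement and feasibility rates of cyclic projections in Hilbert space, up to universal constants, for any number of convex sets and any number of passes. The union bound of \cite{KMW19} extends unchanged to convex sets and limits how far an orbit can travel. The triangle estimate of Lemma~\ref{lem:triangle} converts this into a bound on its eventual speed.

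We have made no attempt to optimize the constants, and the one in Theorem~\ref{thm:lower} is very small. Our examples have dimension growing with $L$, so the optimal dependence on $L$ in a fixed dimension is not settled here. It would also be interesting to have an analog for cyclic projections in relative entropy, where nonexpansiveness is no longer available. Some restriction on the geometry is necessary, since in Hadamard spaces the displacement need not even tend to zero \cite{LP22}.

\end{document}
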